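\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\atm}{\mathit{Atm}_0}
\newcommand{\val}{\mathit{Val}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\CM}{\mathbf{CM}}
\newcommand{\bcl}{\mathsf{BCL}}
\newcommand{\wbcl}{\mathsf{WBCL}}
\newcommand{\tv}[1]{\mathsf{t}(#1)}
\newcommand{\cn}[2]{\mathsf{cn}_{#1,#2}}
\newcommand{\nxt}{\mathsf{Next}}
\newcommand{\defeq}{=_{\mathit{def}}}
\renewcommand{\phi}{\varphi}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\begin{document}

\title{Short Proofs of Completeness and Complexity\\
for Binary-Input Classifier Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modal logic has become one of the tools for reasoning about classifiers
in explainable AI. Liu and Lorini introduced a modal language for
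classifiers with binary inputs and a fixed, finite, non-empty set of
outputs. They showed that its valid formulas are axiomatized by one proof
system when there are finitely many input variables, and by another when
there are countably infinitely many. We obtain both completeness results
from a single induction on formulas, carried out directly on classifier
models. It needs no auxiliary semantics, canonical model or filtration,
and does not presuppose the completeness of S5. We also reprove that
satisfiability is polynomial for a fixed finite set of variables, and
that with infinitely many variables it is NEXPTIME-complete for the full
language and NP-complete for the fragment with only the universal
modality. The only results we import are the hardness of propositional
satisfiability and of a standard tiling problem.
\end{abstract}

\section{Introduction}

Explaining a decision of a classifier often amounts to saying that the
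decision would survive, or would not survive, a change in some input
features. Liu \& Lorini \cite{LL} express such statements by the
\emph{ceteris paribus} operators of Grossi, Lorini \& Schwarzentruber
\cite{GLS}: the formula $[X]\phi$ says that $\phi$ holds at every input
that agrees with the actual one on the features in $X$. Their main result
is that the logic $\bcl$, for finitely many features, and the logic
$\wbcl$, for countably infinitely many, are sound and complete for
classifier models \cite[Corollaries 1 and 2]{LL}. It is accompanied by
the complexity of satisfiability \cite[Theorems 7--9]{LL}. The aim of
this paper is to prove these same results more simply.

Why are two logics needed? A classifier is a function, but a formula sees
only finitely many of its arguments.

\begin{example}[Mail filter, informal]\label{ex:informal}
A filter blocks one message containing a link and delivers another one
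containing a link. If `link' is the only feature, this is impossible. If
there are further features, one of them may tell the two messages apart.
\end{example}

In \cite{LL} this difficulty is handled through four auxiliary classes of
Kripke structures: decision models, quasi-decision models, and the finite
members of each. A canonical model is built from maximal consistent
theories. In the infinite-variable case it is then filtrated and made
functional. Finally, it is converted into a classifier model. Each of
these steps has to be shown to preserve truth. Another route is suggested
by \cite{GLS}, where the logic without decisions is treated: derive
replacement of equivalents, eliminate the operators $[X]$ with
$X\neq\emptyset$, and invoke the completeness of S5. This moves the
construction of a model into the theorem about S5, and functionality must
still be restored afterwards.

The NEXPTIME bounds in \cite{LL} are transferred from \cite{GLS}. There,
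the upper bound comes from an exponential translation into S5. The lower
bound comes from an embedding of atemporal STIT logic, and relies on the
hardness and the exponential model property of that logic \cite{BHT}.

We work instead with the truth table of a classifier, restricted to
finitely many features. Such a table is described by one formula. Our key
lemma says that the description of a table, together with the description
of one of its rows, proves or refutes every formula about those features,
in agreement with the semantics. Completeness follows by a case
distinction on rows and tables. Combined with soundness, the same lemma
gives the small models needed for the upper bounds. For NEXPTIME-hardness
we write down one formula that describes a tiling.

The ingredients have a history. The pattern of the key lemma is
Kalm\'ar's proof of completeness for propositional logic \cite{Kalmar}.
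Describing an S5 model by the valuations it contains and omits goes back
to Wajsberg \cite{Wajsberg} and Carnap \cite{Carnap}; see also the truth
tables of Kripke \cite{Kripke} and the normal forms of Fine \cite{Fine}.
We claim no novelty for this method as far as S5 is concerned. Separating
inputs by unused features is an idea of \cite{LL}, where each world
receives its own feature; we use one per output value. The tiling formula
combines binary counters with the alternation between two variables
familiar from two-variable logic (cf.\ \cite{BGG,Marx}). Related lower
bounds for dependence logics, by reduction from dependency quantified
Boolean formulas, are given in \cite{LV,Virtema}. Our contribution is to
show that these elementary devices apply to classifier models as they
stand, so that the intermediate semantics and logics can be removed.

\paragraph{Outline}
Section \ref{sec:language} recalls the language and its models, and
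introduces tables. Section \ref{sec:main} presents the proof systems,
three lemmas, and the completeness and complexity theorems. All proofs
are in the annex.

\section{A Modal Language for Classifiers}\label{sec:language}

\subsection{Language and Classifier Model}

The definitions in this subsection are those of \cite{LL}. Fix a finite
or countably infinite set $\atm$ of \emph{features} (input variables) and
a finite non-empty set $\val$ of \emph{output values}. The language
$\lang$ is generated by
\[
\phi ::= p \mid \tv{c} \mid \neg\phi \mid \phi\wedge\phi \mid [X]\phi,
\]
with $p\in\atm$, $c\in\val$ and $X\subseteq\atm$ finite. The other
connectives are abbreviations. Empty conjunctions and disjunctions are
$\top$ and $\bot$, which we define from a fixed atom $\tv{c}$. We write
$\langle X\rangle$ for $\neg[X]\neg$, $\Box$ for $[\emptyset]$ and
$\Diamond$ for $\langle\emptyset\rangle$. For finite $X$ and
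$Y\subseteq X$, put
\[
\cn{Y}{X}\defeq\bigwedge_{p\in Y}p\wedge
\bigwedge_{p\in X\setminus Y}\neg p .
\]
A formula is \emph{over} $P\subseteq\atm$ if all its features, including
those in the indices of its operators, belong to $P$. Its length $|\phi|$
is measured with these indices written out.

\begin{definition}[Classifier model]
A classifier model (CM) is a pair $C=(S,f)$ of a set
$S\subseteq 2^{\atm}$ of states and a function $f:S\longrightarrow\val$.
Truth at $s\in S$ is given by the usual Boolean clauses and
\begin{align*}
(C,s)\models p &\iff p\in s,\\
(C,s)\models \tv{c} &\iff f(s)=c,\\
(C,s)\models [X]\phi &\iff (C,s')\models\phi
 \text{ for all } s'\in S \text{ with } s'\cap X=s\cap X.
\end{align*}
A formula is valid (resp.\ satisfiable) relative to the class $\CM$ of
classifier models if it is true at every state of every CM (resp.\ at
some state of some CM).
\end{definition}

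\subsection{Tables}

Let $P$ be a finite subset of $\atm$. The next definition records what
can be seen of a classifier through the features in $P$.

\begin{definition}[Row and table]
A \emph{row} over $P$ is a pair $r=(Y,c)$ with $Y\subseteq P$ and
$c\in\val$. A \emph{table} over $P$ is any set $T$ of such rows. They are
described by the formulas
\[
\delta_r\defeq\cn{Y}{P}\wedge\tv{c},
\qquad
\chi_T\defeq\bigwedge_{r\in T}\neg\Box\neg\delta_r\wedge
\bigwedge_{r\notin T}\Box\neg\delta_r ,
\]
where $r$ ranges over the rows over $P$. In a CM $C=(S,f)$, the
\emph{row of} a state $s$ is $(s\cap P,f(s))$, and its description is
written $\delta_s$. The \emph{table of} $C$ is the set of the rows of its
states.
\end{definition}

Thus $\delta_r$ is true at a state exactly when $r$ is its row, and
$\chi_T$ is true at a state of $C$ exactly when $T$ is the table of $C$.
A table is finite even if the model is not, and it need not be the graph
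of a function.

\begin{example}[Mail filter, formal]\label{ex:formal}
Let $P=\{\mathit{link}\}$, and let $0$ and $1$ stand for blocking and
delivering. The two messages of Example \ref{ex:informal} give the table
$\{(P,0),(P,1)\}$. No CM has this table if $\atm=P$. If there are two
further features $q_0,q_1$, it is the table of the CM that sends
$\{\mathit{link},q_0\}$ to $0$ and $\{\mathit{link},q_1\}$ to $1$.
\end{example}

\section{Axiomatization and Complexity}\label{sec:main}

\subsection{Proof Systems}

\begin{definition}[Logics $\wbcl$ and $\bcl$ \cite{LL}]
The logic $\wbcl$ has the rules of modus ponens and necessitation (from
$\phi$ infer $\Box\phi$). Its axioms are all instances of propositional
tautologies and of
\begin{align}
&\big(\Box\phi\wedge\Box(\phi\to\psi)\big)\to\Box\psi
  \tag{\textbf{K}}\\
&\Box\phi\to\phi \tag{\textbf{T}}\\
&\Box\phi\to\Box\Box\phi \tag{\textbf{4}}\\
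&\phi\to\Box\Diamond\phi \tag{\textbf{B}}\\
&[X]\phi\leftrightarrow\bigwedge_{Y\subseteq X}
  \big(\cn{Y}{X}\to\Box(\cn{Y}{X}\to\phi)\big) \tag{\textbf{Red}}\\
&\bigvee_{c\in\val}\tv{c} \tag{\textbf{AtLeast}}\\
&\tv{c}\to\neg\tv{c'}\quad\text{for } c\neq c'. \tag{\textbf{AtMost}}
\end{align}
For finite $\atm$, the logic $\bcl$ has in addition, for each $c\in\val$,
the axiom
\begin{equation}
\bigwedge_{Y\subseteq\atm}\Big(\big(\cn{Y}{\atm}\wedge\tv{c}\big)\to
\Box\big(\cn{Y}{\atm}\to\tv{c}\big)\Big). \tag{\textbf{Funct}}
\end{equation}
\end{definition}

From now on, $\vdash$ means provability in $\bcl$ if $\atm$ is finite,
and in $\wbcl$ otherwise.

\subsection{Reasoning with a Table}

For a table $T$, we write $\vdash_T\phi$ for $\vdash\chi_T\to\phi$. The
formulas $\phi$ with $\vdash_T\phi$ include all theorems and are closed
under propositional consequence; we use this without mention. The first
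lemma adds that necessitation remains available, and that one may argue
by cases on rows and on tables.

\begin{lemma}[Derived rules]\label{lem:rules}
Let $P\subseteq\atm$ be finite, $T$ a table over $P$ and $\phi\in\lang$.
\begin{itemize}
\item[(a)] If $\vdash_T\phi$, then $\vdash_T\Box\phi$.
\item[(b)] If $\vdash_T\delta_r\to\phi$ for every $r\in T$, then
$\vdash_T\phi$.
\item[(c)] If $\vdash_{T'}\phi$ for every table $T'$ over $P$, then
$\vdash\phi$.
\end{itemize}
\end{lemma}

The second lemma is the heart of the argument, and the only induction on
formulas in the completeness proof. It applies to finite and infinite
models alike.

\begin{lemma}[Evaluation]\label{lem:eval}
Let $P\subseteq\atm$ be finite, let $C=(S,f)$ be a CM with table $T$ over
$P$, and let $\phi$ be over $P$. For every $s\in S$,
\[
\vdash_T\delta_s\to\phi\ \text{ if }(C,s)\models\phi,
\qquad
\vdash_T\delta_s\to\neg\phi\ \text{ otherwise.}
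\]
\end{lemma}

\subsection{Completeness: Finite- and Infinite-Variable Cases}

The number of features matters at just one point, namely in deciding
which tables come from classifiers. Example \ref{ex:formal} already shows
the general pattern.

\begin{lemma}[Realization]\label{lem:real}
Let $P\subseteq\atm$ be finite and let $T$ be a table over $P$.
\begin{itemize}
\item[(a)] If $P=\atm$, then $T$ is the table of a CM, or $\vdash_T\bot$.
\item[(b)] If $\atm$ is infinite, choose distinct features $q_c\notin P$
for $c\in\val$. Then $T$ is the table of the CM $C_T=(S_T,f_T)$ given by
\[
S_T=\{Y\cup\{q_c\}:(Y,c)\in T\},\qquad f_T(Y\cup\{q_c\})=c .
\]
\end{itemize}
\end{lemma}

The three lemmas give both completeness results at once.

\begin{theorem}\label{th:complete}
Let $\phi\in\lang$. If $\atm$ is finite, then $\phi$ is provable in
$\bcl$ if and only if it is valid relative to $\CM$. If $\atm$ is
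countably infinite, the same holds for $\wbcl$.
\end{theorem}

As in \cite{LL}, this is completeness for single formulas.\footnote{For
finite $\atm$ it extends to arbitrary sets of premises: there are
finitely many pairs $(C,s)$, so each set of formulas is equivalent to a
finite subset. For infinite $\atm$ and $|\val|>1$ it does not extend: if
$c\neq c'$, the set
$\{\Box p:p\in\atm\}\cup\{\Diamond\tv{c},\Diamond\tv{c'}\}$ is
unsatisfiable, although all its finite subsets are satisfiable.}
Soundness and Lemma \ref{lem:eval} have a further consequence, which
takes the place of filtration.

\begin{corollary}\label{cor:small}
Let $\atm$ be countably infinite and let $\phi$ be over a finite set $P$.
If $\phi$ is true at some state of a CM with table $T$ over $P$, then it
is true at some state of $C_T$, a model with
$|T|\leq 2^{|P|}\cdot|\val|$ states.
\end{corollary}

\subsection{Complexity Results}

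We turn to satisfiability, keeping $\val$ fixed. Each upper bound below
is obtained by evaluating the formula in a model with few states.

\begin{theorem}\label{th:poly}
For every fixed finite $\atm$, satisfiability of $\lang$-formulas
relative to $\CM$ is decidable in polynomial time.
\end{theorem}

With infinitely many features, a state can hold the addresses of two
cells of an exponentially large grid. By keeping first one address fixed
and then the other, a formula can move from a cell to its neighbor. This
is the source of the following lower bound.

\begin{theorem}\label{th:nexp}
For countably infinite $\atm$, satisfiability of $\lang$-formulas
relative to $\CM$ is NEXPTIME-complete.
\end{theorem}

Let $\lang^{\Box}$ consist of the formulas whose only modal operator is
$[\emptyset]$.

\begin{theorem}\label{th:np}
For countably infinite $\atm$, satisfiability of $\lang^{\Box}$-formulas
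relative to $\CM$ is NP-complete.
\end{theorem}

\section{Conclusion}

We have reproved the completeness of $\bcl$ and $\wbcl$ and the
complexity results for their language without leaving the class of
classifier models. The argument also locates the difference between the
two logics. With finitely many features, Axiom \textbf{Funct} refutes the
tables that are not functions. With infinitely many, $|\val|$ unused
features realize every table, so nothing has to be refuted. We have not
considered the dynamic and epistemic extensions of \cite{LL}.

\appendix

\section{Technical Annex}

We use two immediate consequences of \textbf{K} and necessitation:
\emph{monotonicity} (from $\vdash\alpha\to\beta$ infer
$\vdash\Box\alpha\to\Box\beta$) and
$\vdash(\Box\alpha\wedge\Box\beta)\to\Box(\alpha\wedge\beta)$.

\subsection{Proof of Lemma \ref{lem:rules}}

\begin{proof}
(a) Each conjunct $\gamma$ of $\chi_T$ satisfies
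$\vdash\gamma\to\Box\gamma$. For $\gamma=\Box\alpha$ this is \textbf{4}.
For $\gamma=\neg\Box\alpha$, Axiom \textbf{4} and monotonicity give
$\vdash\Box\alpha\to\Box\neg\gamma$, whose contrapositive is
$\vdash\Diamond\gamma\to\gamma$. So
$\vdash\Box\Diamond\gamma\to\Box\gamma$, and \textbf{B} gives
$\vdash\gamma\to\Box\gamma$. It follows that
$\vdash\chi_T\to\Box\chi_T$. Now $\vdash\chi_T\to\phi$ yields
$\vdash\Box\chi_T\to\Box\phi$, and hence $\vdash\chi_T\to\Box\phi$.

(b) The disjunction of $\delta_r$ over all rows follows propositionally
from \textbf{AtLeast}. Axiom \textbf{T} gives $\vdash_T\neg\delta_r$ for
$r\notin T$. Hence $\vdash_T\bigvee_{r\in T}\delta_r$.

(c) The formulas $\chi_{T'}$ list all ways of affirming or denying the
finitely many formulas $\Box\neg\delta_r$. So their disjunction is an
instance of a tautology.
\end{proof}

\subsection{Proof of Lemma \ref{lem:eval}}

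\begin{proof}
We use induction on $\phi$, for all $s$ simultaneously. For $p\in P$,
whichever of $p$ and $\neg p$ is true at $s$ is a conjunct of $\delta_s$.
The atom $\tv{c}$ is a conjunct of $\delta_s$ if $c=f(s)$; otherwise
\textbf{AtMost} gives $\vdash\delta_s\to\neg\tv{c}$. The steps for $\neg$
and $\wedge$ are propositional.

Let $\phi=[X]\psi$ and put $\kappa=\cn{s\cap X}{X}$. Since
$X\subseteq P$, each $\delta_{s'}$ propositionally implies
$\cn{s'\cap X}{X}$ and refutes $\cn{Y}{X}$ for every other
$Y\subseteq X$. Taking $s'=s$, we get from \textbf{Red}
\begin{equation}\label{eq:red}
\vdash\delta_s\to\big([X]\psi\leftrightarrow\Box(\kappa\to\psi)\big).
\end{equation}

Suppose $(C,s)\models[X]\psi$. Then
$\vdash_T\delta_{s'}\to(\kappa\to\psi)$ for every $s'\in S$: by the
induction hypothesis if $s'\cap X=s\cap X$, and because $\delta_{s'}$
refutes $\kappa$ otherwise. Every row in $T$ is the row of some $s'$. So
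Lemma \ref{lem:rules}(b) and (a) give $\vdash_T\Box(\kappa\to\psi)$, and
\eqref{eq:red} gives $\vdash_T\delta_s\to[X]\psi$.

Suppose $(C,s)\not\models[X]\psi$. Then $\psi$ is false at some $s'$ with
$s'\cap X=s\cap X$. Since $\delta_{s'}$ implies $\kappa$, the induction
hypothesis gives $\vdash_T(\kappa\to\psi)\to\neg\delta_{s'}$. By Lemma
\ref{lem:rules}(a) and \textbf{K},
\[
\vdash_T\Box(\kappa\to\psi)\to\Box\neg\delta_{s'} .
\]
But $\neg\Box\neg\delta_{s'}$ is a conjunct of $\chi_T$. So
$\vdash_T\neg\Box(\kappa\to\psi)$, and \eqref{eq:red} gives
$\vdash_T\delta_s\to\neg[X]\psi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:real}}

\begin{proof}
(a) If $T$ is the graph of a function $f$, with domain $S$, then it is
the table of $(S,f)$. Otherwise $T$ contains rows $r=(Y,c)$ and
$r'=(Y,c')$ with $c\neq c'$. By \textbf{AtMost},
$\vdash(\cn{Y}{P}\to\tv{c})\to\neg\delta_{r'}$. So \textbf{Funct} and
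monotonicity give $\vdash\delta_r\to\Box\neg\delta_{r'}$. As $r'\in T$,
we obtain $\vdash_T\neg\delta_r$, and then $\vdash_T\Box\neg\delta_r$ by
Lemma \ref{lem:rules}(a). As $r\in T$, we obtain $\vdash_T\bot$.

(b) The state $Y\cup\{q_c\}$ determines $c$, so $f_T$ is well defined,
and the row of this state is $(Y,c)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:complete}}

\begin{proof}
For soundness, $\Box$ quantifies over all states of a model, so
\textbf{K}, \textbf{T}, \textbf{4} and \textbf{B} are valid and the rules
preserve validity. At a state $s$, the only conjunct of \textbf{Red} with
a true antecedent is the one with $Y=s\cap X$, and its consequent states
the truth condition of $[X]\phi$. \textbf{AtLeast} and \textbf{AtMost}
hold because $f$ is a function into $\val$. \textbf{Funct} holds because
$\cn{Y}{\atm}$ is true at no state other than $Y$.

For completeness, let $\phi$ be valid. Let $P$ be $\atm$ if this set is
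finite, and the set of features of $\phi$ otherwise. By Lemma
\ref{lem:rules}(c), it suffices to show $\vdash_T\phi$ for each table $T$
over $P$. This is immediate if $\vdash_T\bot$. If not, $T$ is the table
of a CM by Lemma \ref{lem:real}. Since $\phi$ is true at all its states,
Lemma \ref{lem:eval} gives $\vdash_T\delta_r\to\phi$ for every $r\in T$.
By Lemma \ref{lem:rules}(b), $\vdash_T\phi$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:small}}

\begin{proof}
Let $\phi$ be true at a state with row $r\in T$. By Lemma \ref{lem:eval}
and soundness, $(\chi_T\wedge\delta_r)\to\phi$ is valid. By Lemma
\ref{lem:real}(b), its antecedent is true at the state of $C_T$ with row
$r$.
\end{proof}

\subsection{Proof of Theorem \ref{th:poly}}\label{sec:mc}

\begin{proof}
A formula can be evaluated in an explicitly given finite CM in time
polynomial in the sizes of both. One computes the set of states
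satisfying each subformula, from the inside out; an operator $[X]$
requires one pass over all pairs of states. For fixed finite $\atm$ there
is a constant number of CMs, and we try them all.
\end{proof}

\subsection{Proof of Theorem \ref{th:nexp}}

A \emph{domino system} consists of a finite set $D$ and relations
$H,V\subseteq D\times D$. Given a word $w=w_0\dots w_{n-1}$ over $D$, let
$G=(\mathbb{Z}/2^{n+1}\mathbb{Z})^2$, $h=(1,0)$ and $v=(0,1)$. A
\emph{tiling for $w$} is a map $F:G\longrightarrow D$ such that, for all
$u\in G$ and $i<n$,
\[
(F(u),F(u+h))\in H,\qquad (F(u),F(u+v))\in V,\qquad F(i,0)=w_i .
\]
We use the following consequence of \cite[Theorem 6.1.2]{BGG}, stated in
this form in \cite[Section 3]{Tobies}.

\begin{fact}\label{fact:tiling}
There is a domino system for which it is NEXPTIME-hard to decide, given
$w$, whether a tiling for $w$ exists.
\end{fact}

\begin{proof}[Proof of Theorem \ref{th:nexp}]
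For membership, let $P$ be the set of features of $\phi$. Guess a table
$T$ over $P$ and evaluate $\phi$ in $C_T$ as in Section \ref{sec:mc}.
This takes exponential time, and is correct by Corollary \ref{cor:small}.

For hardness, fix the system of Fact \ref{fact:tiling} and a word $w$ of
length $n$. Take pairwise disjoint sets of features $X$, $Z$ and
$Q=\{p_d:d\in D\}$, with $|X|=|Z|=2(n+1)$. Read in binary, the values of
$X$ and of $Z$ at a state $s$ spell two cells $x(s),z(s)\in G$. We need
the following propositional formulas.
\begin{itemize}
\item For $d\in D$, let $\tau_d=\cn{\{p_d\}}{Q}$. These formulas are
mutually exclusive.
\item For $i<n$, let $\alpha_i$ be the conjunction of literals expressing
$x(s)=(i,0)$.
\item For $a\in\{0,h,v\}$, where $0=(0,0)$, let $\sigma_a$ express
$z(s)=x(s)+a$. It has one conjunct for each coordinate. If
$x_0,\dots,x_n$ and $z_0,\dots,z_n$ are the bits of that coordinate,
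least significant first, the conjunct is
\[
\bigwedge_{i\leq n}(z_i\leftrightarrow x_i)
\qquad\text{or}\qquad
\bigwedge_{i\leq n}\Big(z_i\leftrightarrow
\neg\big(x_i\leftrightarrow\bigwedge_{j<i}x_j\big)\Big),
\]
according as that coordinate of $a$ is $0$ or $1$.
\end{itemize}
For $a\in\{h,v\}$, put
\[
\nxt_a\,\psi\defeq
\langle X\rangle\big(\sigma_a\wedge\langle Z\rangle(\sigma_0\wedge\psi)\big).
\]
If this formula is true at $s$, with successive witnesses $s'$ and $s''$,
then $x(s'')=z(s'')=z(s')=x(s')+a=x(s)+a$. Thus, in every CM,
\begin{equation}\label{eq:next}
\begin{gathered}
\text{if $\nxt_a\,\psi$ is true at $s$,}\\
\text{then $\psi$ is true at some $s''$ with $x(s'')=x(s)+a$.}
\end{gathered}
\end{equation}
Now define
\begin{align*}
\Phi_w\defeq{}&\Box\bigvee_{d\in D}\Big([X]\tau_d
\wedge\nxt_h\bigvee_{e:(d,e)\in H}\tau_e
\wedge\nxt_v\bigvee_{e:(d,e)\in V}\tau_e\Big)\\
&\wedge\bigwedge_{i<n}\Diamond(\alpha_i\wedge\tau_{w_i}).
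\end{align*}
Biconditionals are nested only to depth two, so $\Phi_w$ can be written
without abbreviations in time polynomial in $n$. We show that it is
satisfiable if and only if there is a tiling for $w$.

Let $F$ be a tiling. For $u,u'\in G$, let $s_{u,u'}$ be the state that
spells $u$ on $X$ and $u'$ on $Z$, and whose only other feature is
$p_{F(u)}$. These states, with a constant function $f$, form a CM. At
$s_{u,u'}$ the formula $[X]\tau_{F(u)}$ is true. So is
$\nxt_a\,\tau_{F(u+a)}$ for $a\in\{h,v\}$, with witnesses $s_{u,u+a}$ and
$s_{u+a,u+a}$. Hence the disjunct with $d=F(u)$ holds at $s_{u,u'}$.
Moreover, $\alpha_i\wedge\tau_{w_i}$ holds at $s_{u,u}$ for $u=(i,0)$. So
$\Phi_w$ is satisfiable.

Conversely, let $\Phi_w$ be true at a state of $(S,f)$. The set
$\{x(s):s\in S\}$ is non-empty and, by \eqref{eq:next}, closed under
adding $h$ and $v$. So it is all of $G$. For each $u\in G$, choose a
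state $s_u$ with $x(s_u)=u$, and let $F(u)$ be the index $d$ of a
disjunct true at $s_u$. Then $[X]\tau_{F(u)}$ holds at $s_u$, and the
formulas $\tau_e$ are mutually exclusive. Hence, at every $s\in S$,
\begin{equation}\label{eq:tile}
\tau_e\text{ is true if and only if }e=F(x(s)).
\end{equation}
By \eqref{eq:next} applied at $s_u$, some $\tau_e$ with $(F(u),e)\in H$
is true at a state $s''$ with $x(s'')=u+h$. By \eqref{eq:tile},
$e=F(u+h)$. The same argument gives $(F(u),F(u+v))\in V$. Finally, the
conjunct $\Diamond(\alpha_i\wedge\tau_{w_i})$ and \eqref{eq:tile} give
$F(i,0)=w_i$. So $F$ is a tiling for $w$.
\end{proof}

\subsection{Proof of Theorem \ref{th:np}}

\begin{proof}
A propositional formula built from features is satisfiable if and only if
it is true in a CM with one state. So hardness follows from the
NP-hardness of propositional satisfiability \cite{Cook}.

For membership we select witnesses, as Ladner does for S5 \cite{Ladner}.
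Let $(C,s)\models\phi$ with $\phi\in\lang^{\Box}$. Restrict $C$ to $s$
together with one state falsifying $\psi$ for each subformula $\Box\psi$
of $\phi$ that is false in $C$. By induction, each subformula keeps its
truth value at the retained states: a true $\Box\psi$ stays true because
no state is added, and a false one keeps its witness. The table $T$ of
the restricted model, over the features of $\phi$, has at most $|\phi|+1$
rows. By Corollary \ref{cor:small}, $\phi$ is true at a state of $C_T$.
It therefore suffices to guess a table with at most $|\phi|+1$ rows and
to evaluate $\phi$ in $C_T$, which takes polynomial time.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHT}
P.~Balbiani, A.~Herzig, and N.~Troquard.
Alternative axiomatics and complexity of deliberative STIT theories.
\emph{Journal of Philosophical Logic}, 37:387--406, 2008.

\bibitem{BGG}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
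\emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{Carnap}
R.~Carnap.
Modalities and quantification.
\emph{Journal of Symbolic Logic}, 11:33--64, 1946.

\bibitem{Cook}
S.~A. Cook.
The complexity of theorem-proving procedures.
In \emph{Proceedings of STOC 1971}, pages 151--158, 1971.

\bibitem{Fine}
K.~Fine.
Normal forms in modal logic.
\emph{Notre Dame Journal of Formal Logic}, 16:229--237, 1975.

\bibitem{GLS}
D.~Grossi, E.~Lorini, and F.~Schwarzentruber.
The ceteris paribus structure of logics of game forms.
\emph{Journal of Artificial Intelligence Research}, 53:91--126, 2015.
Conference version: TARK 2013, arXiv:1310.6416.

\bibitem{Kalmar}
L.~Kalm\'ar.
\"Uber die Axiomatisierbarkeit des Aussagenkalk\"uls.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 7:222--243, 1935.

\bibitem{Kripke}
S.~A. Kripke.
A completeness theorem in modal logic.
\emph{Journal of Symbolic Logic}, 24:1--14, 1959.

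\bibitem{Ladner}
R.~E. Ladner.
The computational complexity of provability in systems of modal
propositional logic.
\emph{SIAM Journal on Computing}, 6:467--480, 1977.

\bibitem{LL}
X.~Liu and E.~Lorini.
A unified logical framework for explanations in classifier systems.
\emph{Journal of Logic and Computation}, 33(2):485--515, 2023.
Results are numbered as in arXiv:2105.14452.

\bibitem{LV}
P.~Lohmann and H.~Vollmer.
Complexity results for modal dependence logic.
arXiv:1104.0607, 2011.

\bibitem{Marx}
M.~Marx.
Complexity of products of modal logics.
\emph{Journal of Logic and Computation}, 9:197--214, 1999.

\bibitem{Tobies}
S.~Tobies.
The complexity of reasoning with cardinality restrictions and nominals in
expressive description logics.
\emph{Journal of Artificial Intelligence Research}, 12:199--217, 2000.
arXiv:1106.0239.

\bibitem{Virtema}
J.~Virtema.
Complexity of validity for propositional dependence logics.
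arXiv:1406.6259, 2014.

\bibitem{Wajsberg}
M.~Wajsberg.
Ein erweiterter Klassenkalk\"ul.
\emph{Monatshefte f\"ur Mathematik und Physik}, 40:113--126, 1933.

\end{thebibliography}

\end{document}
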